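# A SHORT PROOF OF A CORRECTED RATE THEOREM FOR SIEVE ESTIMATES WITH β-MIXING DATA

Claude

*Autonomous unpublished manuscript*

Chen and Shen (1998, Theorem 1) state that sieve extremum estimates keep their i.i.d. convergence rate under polynomial β-mixing. We show that the statement is false as printed, and we give a short, self-contained proof of the same rate under two added conditions. The norm in the variance and entropy conditions must dominate the long-run variance. The envelope exponent $s$ and the moment order $\gamma$ must satisfy an inequality, which is $s\gamma>4$ at their mixing rate. Neither condition can be deleted. As in their proof, the entropy bound is imposed with small constants at every radius above the rate.

KEYWORDS: Sieve estimation, β-mixing, bracketing entropy, one-sided chaining, counterexample.

## 1. INTRODUCTION

A SIEVE ESTIMATE maximizes a sample criterion over a parameter set that grows with the sample (Grenander (1981)). For i.i.d. data, Shen and Wong (1994) bound its error by the larger of an approximation error and a quantity $\delta_n$ determined by $L_2$ bracketing entropy. The main theorem of Chen and Shen (1998), hereafter CS, asserts the same bound for stationary β-mixing data.

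Existing proofs of such results rest on heavy tools. CS combine the independent blocks of Eberlein (1984), a chaining inequality of Shen and Wong (1994), and a moment inequality of Yokoyama (1980). Chaining with brackets is usually done by the adaptive truncation of Bass (1985) and Ossiander (1987), which stops the chain at a level depending on both the function and the observation; see Pollard (2002). Doukhan, Massart, and Rio (1995) extend that method to β-mixing data, using a norm that dominates the long-run variance and a block length that changes along the chain. Dedecker, Kroll, Merlevède, and Wendler (2026) use it for strong mixing. The results closest to ours are those of Deb and Mukherjee (2024). Using blocking and coupling, they obtain maximal inequalities with $L_\nu$ brackets, $\nu>2$, under β-mixing. When ρ-mixing is added, they obtain $L_2$ versions and a rate theorem.

This paper set out to simplify the proof of the CS theorem. That theorem cannot be proved at its printed strength: Proposition 1 shows that its conditions imply no rate at all. We therefore prove its conclusion under the two added conditions described above, A.5 and A.6 below. For ρ-mixing data with summable coefficients and $s\gamma>4$, the result is the CS theorem with its original $L_2$ conditions, read as in Remark 1(a).

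The simplification comes from the fact that a rate theorem needs only an upper bound on the empirical process. Approximate a function $f$ from above by the running minima $u_0\ge u_1\ge\cdots\ge f$ of its upper brackets. The links $u_{k-1}-u_k$ are nonnegative and enter with a minus sign, so only their lower tails matter. The lower tail of an average of nonnegative variables is sub-Gaussian under a second moment alone, and Lemma 2 shows that this remains true in our setting. A union bound then completes the chaining. The proof uses no adaptive truncation, no coupling, and no outside maximal inequality. Its only nonelementary input is the ergodic theorem.

Several ingredients are borrowed. The lower tail bound is classical for independent variables (see Maurer (2003)). Samson (2000) has a version for uniformly mixing sequences, which Ziemann and Tu (2022) apply to least squares. Averaging over residue classes is due to Hoeffding (1963). Nested brackets and the final peeling step are standard (van der Vaart and Wellner (1996)). We have not seen one-sided chaining used to remove adaptive truncation, although the device is elementary and may be known.

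Section 2 fixes notation and builds the counterexample. Section 3 states the rate theorem, and Section 4 shows why its added conditions are there. Section 5 summarizes. Proofs are in the appendices.

## 2. DEFINITIONS AND AN EXAMPLE

### 2.1. *Sieves, Mixing, and Brackets*

Let $\{Y_t\}_{t\in\mathbb Z}$ be a stationary sequence in a Euclidean space. Write
$$Pg=Eg(Y_0),\qquad P_ng=n^{-1}\sum_{t=1}^n g(Y_t),\qquad \mu_n=P_n-P,\qquad \|g\|_\nu=(P|g|^\nu)^{1/\nu}.$$
With $\mathcal A_t=\sigma(Y_i:i\le t)$, the β-mixing coefficients are
$$\beta(j)=E\sup\{|\Pr(B\mid\mathcal A_0)-\Pr(B)|:B\in\sigma(Y_i:i\ge j)\}.$$
Probabilities are outer probabilities where necessary.

Given a criterion $l(\theta,y)$ and a true value $\theta_0\in\Theta$, put $f_\theta=l(\theta,\cdot)-l(\theta_0,\cdot)$. As in CS, $d$ is a pseudo-metric such that $d(\theta)\equiv d(\theta_0,\theta)$ satisfies
$$c_1d(\theta)^2\le -Pf_\theta\le c_2d(\theta)^2 \tag{2.1}$$
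for constants $c_1,c_2>0$. The sieve $\Theta_n$ contains a point $\pi_n\theta_0$ with $d(\pi_n\theta_0)\to0$. The estimate $\hat\theta_n\in\Theta_n$ satisfies
$$P_nf_{\hat\theta_n}\ge\sup_{\theta\in\Theta_n}P_nf_\theta-O_p(\varepsilon_n^2),\qquad \varepsilon_n=\max(\delta_n,d(\pi_n\theta_0)), \tag{2.2}$$
where $\delta_n$ is specified in Section 3.

Let $\mathcal F_n(\delta)=\{f_\theta:\theta\in\Theta_n,\ d(\theta)\le\delta\}$. A bracket of $L_\nu$ width $w$ is a set $\{f:g^l\le f\le g^u\text{ pointwise}\}$ with $\|g^u-g^l\|_\nu\le w$. The entropy $H_\nu(w,\mathcal F)$ is the logarithm of the least number of such brackets that cover $\mathcal F$.

### 2.2. *A Model with Rare, Persistent Shocks*

The following example is used only in Section 4.

EXAMPLE 1: Fix $\gamma>4$, $\zeta=\gamma-2$, $s\in(0,2)$, and a positive sequence $\tau_n\to0$. Choose
$$\alpha>\frac{\zeta(\gamma-1)}{\gamma(2-s)}. \tag{2.3}$$
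If $s\gamma<4$, the right side is less than $(\zeta+1)/2$, and we also require $\alpha<(\zeta+1)/2$. For levels $j\ge j_0$, where $j_0\ge2$ is large, set
$$q_j=2^j,\qquad p_j=q_j^{-\zeta},\qquad r_j=q_j^{-\alpha},\qquad m_j=\lceil n_jp_j/q_j\rceil,\qquad M_j=m_j\lceil p_j^{-3}\rceil,$$
with sample sizes $n_j$ chosen as follows.

A parameter of level $j$ is a pair $(j,S)$ with $S\subset\{1,\dots,M_j\}$ and $|S|\le m_j$. Let $\Theta^{(j)}$ consist of $\theta_0$ and all parameters of level at most $j$, and let $h_j=\log|\Theta^{(j)}|$. Recursively, take $n_j>n_{j-1}$ so large that
$$m_j\ge j+h_{j-1},\qquad n_jr_j^2\ge j(1+h_{j-1}),\qquad \tau_{n_j}\le r_j. \tag{2.4}$$
Put $\Theta=\bigcup_j\Theta^{(j)}$. The sieve is $\Theta_n=\Theta^{(j)}$ for $n_j\le n<n_{j+1}$, and $\Theta_n=\{\theta_0\}$ for $n<n_{j_0}$.

Let the variables $\eta_{j,t}$ be independent. Each equals $0$ with probability $1-p_j/q_j$ and is otherwise uniform on $\{1,\dots,M_j\}$. A nonzero value is a *shock*, and it stays visible for $q_j$ periods:
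$$Y_t=(\eta_{j,t-i}:\ j\ge j_0,\ 0\le i<q_j).$$
Since $\sum p_j<\infty$, almost surely $Y_t$ has finitely many nonzero entries, so it can be coded as one integer.

Let $N_{j,S}(Y_t)$ count the level-$j$ entries of $Y_t$ that lie in $S$. The criterion is $l(\theta_0,\cdot)=0$ and
$$l((j,S),\cdot)=f_{j,S}=r_j^2\{8(N_{j,S}-PN_{j,S})/p_j-1\}.$$
Put $d(\theta_0)=0$, $d((j,S))=r_j$, and $d(\theta,\theta')=d(\theta)+d(\theta')$ for $\theta\ne\theta'$. Then (2.1) holds with $c_1=c_2=1$, and we take $\pi_n\theta_0=\theta_0$.

## 3. RATE OF CONVERGENCE

Fix $\gamma>2$ and $\nu\in[2,\gamma]$. Conditions A.1–A.4 are those of CS when $\nu=2$ and $\zeta=\gamma-2$. Conditions A.5 and A.6 are the additions.

**Condition A**

A.1. *$\beta(j)\le\beta_0j^{-\zeta}$ for some $\beta_0>0$ and $\zeta>2$.*

A.2. *There is $\delta_*>0$ such that $\|f-Pf\|_\nu^2\le C_1\delta^2$ for all $n$, all $\delta\le\delta_*$, and all $f\in\mathcal F_n(\delta)$.*

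A.3. *For positive constants $a,b,C_2$ and a sequence $\delta_n\ge n^{-1/2}$,*
$$\int_{b\delta^2}^{a\delta}H_\nu^{1/2}(w,\mathcal F_n(\delta))\,dw\le C_2n^{1/2}\delta^2\qquad\text{whenever }\delta_n\le\delta<a/b.$$

A.4. *For some $s\in(0,2)$, $|f_\theta|\le d(\theta)^sU_n$ for all $\theta\in\Theta_n$, where $\sup_nPU_n^\gamma\le C_3$.*

A.5. *$\operatorname{var}\big(\sum_{t=1}^qg(Y_t)\big)\le C_4\,q\,\|g\|_\nu^2$ for all $q\ge1$ and all $g\in L_\nu$.*

A.6. *$s\gamma(\zeta+1)>2(\gamma+\zeta)$. When $\zeta=\gamma-2$, this reads $s\gamma>4$.*

THEOREM 1—Rate: *Assume A.1, A.2, and A.4–A.6, and fix $a>0$. There is $\kappa>0$, depending only on $a,c_1,c_2$ and the constants in these conditions, such that if A.3 holds with $b,C_2\le\kappa$, then*
$$d(\hat\theta_n,\theta_0)=O_p\big(\max(\delta_n,d(\theta_0,\pi_n\theta_0))\big).$$

REMARK 1: (a) CS print $\delta_n$ as the supremum of the radii that satisfy the entropy inequality. Every $\delta\ge a/b$ satisfies it trivially, so this is a misprint; Chen (2007) has an infimum. Our A.3 is the form their proof uses. It applies the inequality at every dyadic radius above the rate, with the small constants of their (a.2). Its probability bound yields a rate only when $n\varepsilon_n^2$ stays away from zero.

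(b) The small constants usually cost nothing. Suppose the entropy integral over $(0,a\delta)$ is at most $\varphi_n(\delta)$, where $\varphi_n(\delta)/\delta^c$ is nonincreasing for some $c<2$ and $\varphi_n(\delta_n)=O(n^{1/2}\delta_n^2)$. Then A.3 holds with $b=C_2=\kappa$ once $\delta_n$ is multiplied by a constant.

(c) Under exponential mixing, $\zeta$ may be taken arbitrarily large, and A.6 reduces to $s\gamma>2$.

The next result lists cases in which A.5 need not be checked. In part (iii), A.6 is automatic as well.

COROLLARY 1: *Assume A.1 with $\zeta=\gamma-2>2$, and A.4. The conclusion of Theorem 1 holds in each case below, where A.3 is understood with $b,C_2\le\kappa$.*

(i) *$s\gamma>4$; A.2 and A.3 hold with $\nu=2$; and $\sum_j\rho(j)<\infty$, where $\rho(j)$ is the maximal correlation between functions of $Y_0$ and functions of $Y_j$.*

(ii) *$s\gamma>4$, and A.2 and A.3 hold with $\nu=4$.*

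(iii) *$s\ge1$; $H_2(w,\mathcal F_n(\delta))\le k_n\log(2+\delta/w)$ for all $w,\delta>0$, with $k_n\ge1$; and $\delta_n=(k_n/n)^{1/2}$.*

The correlation condition in (i) holds for $m$-dependent sequences. It also holds for uniformly mixing sequences with $\sum\phi(j)^{1/2}<\infty$, because $\rho(j)\le2\phi(j)^{1/2}$ (see Bradley (2005)).

## 4. THE NEED FOR THE ADDED CONDITIONS

PROPOSITION 1: *Let $\gamma>4$, $\zeta=\gamma-2$, $s\in(0,2)$, $a,b,C_2>0$, and $\tau_n\to0$ be arbitrary. For large $j_0$, Example 1 has the following properties.*

(i) *A.1–A.4 hold with $\nu=2$, $\delta_n=n^{-1/2}$, and $\pi_n\theta_0=\theta_0$.*

(ii) *Every exact maximizer satisfies $\Pr(d(\hat\theta_n,\theta_0)\ge\tau_n)\to1$ along $n=n_j$.*

(iii) *If $s\gamma<4$, then A.1–A.5 hold with $\nu=4$ and the same $\delta_n$.*

REMARK 2: (a) Take $\tau_n=1/\log(n+1)$. Parts (i) and (ii) contradict Theorem 1 of CS for every admissible pair $(s,\gamma)$. For $s\gamma>4$ they show that A.5 cannot be deleted from our Theorem 1. Part (iii) shows that A.6 cannot be deleted, and that the number 4 in Corollary 1(ii) cannot be lowered.

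(b) The failure is not caused by localizing the entropy. If $\mathcal F_n(\delta)$ is replaced by the whole sieve and the integral starts at zero, A.3 still holds with $\delta_n=r_jj^{-1/4}$ for $n_j\le n<n_{j+1}$. Yet $d(\hat\theta_{n_j})\ge r_j$ with probability tending to one. Appendix B proves both facts.

(c) Two steps in CS pass from single observations to sums without justification. The proof of their Theorem 3 supplies the marginal variance where their Lemma 1 requires the variance of a sum. The proof of that lemma applies an i.i.d. inequality to block sums while keeping the entropy of the original class. Repairing only the first step is not enough, since Example 1 always satisfies A.2 with $\nu=4$.

## 5. SUMMARY

The CS rate does not follow from their Conditions A.1–A.4. It does follow, by a short one-sided chaining argument, when A.5 and A.6 are added and the constants in A.3 are small. We do not settle the case of equality in A.6, or whether A.6 can be weakened when A.5 holds with $\nu=2$. Nor do we revisit the normality theorem or the regression applications of CS. Those applications have more structure, and Example 1 does not contradict them.

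## APPENDIX A: PROOF OF THE RATE THEOREM

Write $\|\cdot\|=\|\cdot\|_\nu$. The letter $C$ denotes constants, at least 1, that depend only on the quantities listed in Theorem 1. They never depend on $n$ or $\kappa$.

Since A.6 is strict, we can fix $\zeta'\in(2,\zeta)$ and $\gamma'\in(2,\gamma)$ such that
$$s\gamma'\ge2+2\omega,\qquad\text{where }\omega=(\gamma'-1)/(\zeta'+1). \tag{a.1}$$

All bounds will hold on one event. Let $\Delta_{t,q}$ be the total variation distance between the conditional law of $(Y_t,\dots,Y_{t+q-1})$ given $\mathcal A_{t-q}$ and its unconditional law. Then $E\Delta_{t,q}\le\beta(q)$. By A.1, the stationary sequence
$$B_t=\sum_{q\in\{1,2,4,\dots\}}q^{\zeta'}\Delta_{t,q}$$
has mean at most $C$. Define
$$\Omega_n=\Big\{\sum_{|t|\le n}B_t\le3n(EB_0+1),\quad P_nU_n^{\gamma'}\le PU_n^{\gamma'}+1\Big\}.$$

We have $\Pr(\Omega_n)\to1$. For the first requirement, apply the ergodic theorem; a β-mixing sequence is ergodic. For the second, take $L=n^{1/4}$ in
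$$U_n^{\gamma'}\le\min(U_n^{\gamma'},L)+L^{1-\gamma/\gamma'}U_n^\gamma.$$
The sample mean of the first term has variance at most $C_4L^2/n\to0$ by A.5. The expectation of the second term tends to zero by A.4.

LEMMA 1 (One function): *Suppose $\sup g-\inf g\le m$ and $g-Pg\le v$, with $v>0$. For all $\lambda>0$ and $x\ge1$,*
$$\Pr\Big(\Omega_n\cap\Big\{\mu_ng>C\Big[\frac{x}{n\lambda}+\lambda\|g\|^2+m(\lambda v)^{\zeta'}\Big]\Big\}\Big)\le e^{-x}.$$

PROOF: Since $\mu_ng\le\min(m,v)$, the event is empty unless $1/n\le\lambda v\le1$. In that case let $q\le n$ be the power of two with $1/2<q\lambda v\le1$. For $1-q<t\le n$, put
$$S_t=\sum_{i\in[t,t+q)\cap[1,n]}(g(Y_i)-Pg).$$
There are at most $2n$ such indices, and $\sum_tS_t=qn\,\mu_ng$.

We have $\lambda S_t\le1$, and $e^y\le1+y+y^2$ for $y\le1$. Hence A.5 gives $Ee^{\lambda S_t}\le1+C_4q\lambda^2\|g\|^2$. As a function of $(Y_t,\dots,Y_{t+q-1})$, the variable $e^{\lambda S_t}$ has oscillation at most $3\lambda qm$. Conditioning on $\mathcal A_{t-q}$ therefore changes its mean by at most $3\lambda qm\Delta_{t,q}$, so
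$$E[e^{\lambda S_t}\mid\mathcal A_{t-q}]\le e^{D_t},\qquad D_t=q\big(C_4\lambda^2\|g\|^2+3\lambda m\Delta_{t,q}\big).$$

The variable $D_t$ is $\mathcal A_{t-q}$-measurable, as are $S_{t'}$ and $D_{t'}$ for $t'\le t-2q$. Successive conditioning thus gives $E\exp\sum_t(\lambda S_t-D_t)\le1$ when $t$ runs over one residue class modulo $2q$. Averaging over the $2q$ classes and using convexity,
$$E\exp\Big(\frac1{2q}\sum_t(\lambda S_t-D_t)\Big)\le1.$$
By Markov's inequality, $\lambda n\mu_ng/2\le x+(2q)^{-1}\sum_tD_t$ outside an event of probability at most $e^{-x}$. On $\Omega_n$ we have $\sum_t\Delta_{t,q}\le Cnq^{-\zeta'}\le Cn(\lambda v)^{\zeta'}$. Divide by $\lambda n/2$. *Q.E.D.*

LEMMA 2 (Lower tail): *For $g\ge0$ and $x\ge1$,*
$$\Pr\big(\Omega_n\cap\{-\mu_ng>C\|g\|\sqrt{x/n}\}\big)\le e^{-x}.$$

PROOF: Let $w=\|g\|$. Since $-\mu_ng\le Pg\le w$, we may assume $0<w<\infty$ and $x\le n$. Put $\lambda=w^{-1}\sqrt{x/n}$ and $g'=\min(g,1/\lambda)$. From $0\le g-g'\le\lambda g^2$ we get
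$$-\mu_ng\le\mu_n(-g')+\lambda w^2.$$
Apply Lemma 1 to $-g'$ with $m=1/\lambda$ and $v=w$. Because $\lambda w\le1$ and $\zeta'>2$, each of its three terms is at most $\lambda w^2=w\sqrt{x/n}$. *Q.E.D.*

PROOF OF THEOREM 1: Call $\theta\in\Theta_n$ *rejected* if $P_nf_\theta\le-c_1d(\theta)^2/2$. By (2.1), this holds whenever $\mu_nf_\theta\le c_1d(\theta)^2/2$.

*Step 1: Distant parameters.* On $\Omega_n$, A.4 gives $\mu_nf_\theta\le Cd(\theta)^s$. Since $s<2$, there is a constant $R$ such that on $\Omega_n$ every $\theta$ with $d(\theta)>R$ is rejected. For the remaining parameters,
$$\|f_\theta\|\le Cd(\theta)\qquad(d(\theta)\le R). \tag{a.2}$$
This follows from A.2 and (2.1) when $d(\theta)\le\delta_*$, and from A.4 otherwise.

*Step 2: Chaining.* Let $\kappa\le\min(1,a/(2R))$, and assume A.3 with $b,C_2\le\kappa$. We claim that for $\delta_n/\kappa\le r\le R$,
$$\Pr\Big(\Omega_n\cap\Big\{\sup_{f\in\mathcal F_n(r)}\mu_nf>C(\kappa+\kappa^\omega)r^2\Big\}\Big)\le2e^{-z},\qquad z=\kappa^2nr^2\ge1. \tag{a.3}$$

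Let a bar denote clipping to $[-T,T]$, where $T^{\zeta'+1}=r^2/\kappa$. For $f\in\mathcal F_n(r)$, A.4 and (a.1) give
$$|f-\bar f|\le T^{1-\gamma'}(r^sU_n)^{\gamma'}\le C\kappa^\omega r^2U_n^{\gamma'}.$$
Thus $\mu_nf\le\mu_n\bar f+C\kappa^\omega r^2$ on $\Omega_n$.

Put $w_k=2^{-k}ar$, and let $J\ge0$ be the last index with $w_{J+1}\ge\kappa r^2$. Then $w_J<4\kappa r^2$. Put $H_k=H_\nu(w_k,\mathcal F_n(r))$ and $x_k=\sum_{i\le k}(H_i+z)$. Entropy is nonincreasing in the width, so A.3 gives $\sum_{k\le J}w_k\sqrt{H_k/n}\le2\kappa r^2$. Hence
$$\sum_{k\le J}w_k\sqrt{x_k/n}\le2\sum_{i\le J}w_i\big(\sqrt{H_i/n}+\kappa r\big)\le C\kappa r^2. \tag{a.4}$$
In particular, $x_0\le C\kappa^2nr^2$.

For each $k\le J$, fix a minimal cover by brackets of width $w_k$. Given $f$, let $g_k$ be the upper end of a level-$k$ bracket that contains it, and set
$$u_k=\min(\bar g_0,\dots,\bar g_k).$$
Then $u_0\ge\cdots\ge u_J\ge\bar f$ and $\|u_k-\bar f\|\le w_k$. Consequently
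$$\mu_n\bar f\le\mu_nu_J+w_J=\mu_nu_0-\sum_{k=1}^J\mu_n(u_{k-1}-u_k)+w_J. \tag{a.5}$$

As $f$ varies, there are at most $e^{H_0}$ functions $u_0$, each of norm at most $Cr$ by (a.2). Apply Lemma 1 to each, with $m=v=2T$, $\lambda=\kappa$, and $x=x_0$. The resulting bound is
$$\mu_nu_0\le C\big[x_0/(n\kappa)+\kappa r^2+\kappa^{\zeta'-1}r^2\big]\le C\kappa r^2.$$
For $k\ge1$ there are at most $e^{H_0+\cdots+H_k}$ links $u_{k-1}-u_k$. Each lies between $0$ and $u_{k-1}-\bar f$, so its norm is at most $2w_k$. Apply Lemma 2 to each, with $x=x_k$. The resulting bound is
$$-\mu_n(u_{k-1}-u_k)\le Cw_k\sqrt{x_k/n}.$$
The probability that $\Omega_n$ occurs and any of these bounds fails is at most $\sum_{k\ge0}e^{-(k+1)z}\le2e^{-z}$. Substituting the bounds in (a.5) and using (a.4) proves (a.3).

*Step 3: Peeling.* Fix $\kappa$ so small that $C(\kappa+\kappa^\omega)\le c_1/8$ in (a.3). If the supremum in (a.3) is at most $c_1r^2/8$, then every $\theta$ with $r/2<d(\theta)\le r$ is rejected.

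Let $M\ge1/\kappa$, and apply (a.3) to all radii $r=2^{-i}R\ge M\varepsilon_n$, $i\ge0$. Since $n\varepsilon_n^2\ge1$, the error probabilities sum to at most $4e^{-\kappa^2M^2}$. Together with Step 1, this gives
$$\Pr(d(\hat\theta_n)\ge M\varepsilon_n)\le\Pr(\Omega_n^c)+4e^{-\kappa^2M^2}+\Pr\big(P_nf_{\hat\theta_n}\le-c_1M^2\varepsilon_n^2/2\big). \tag{a.6}$$

By (2.1), $P_nf_{\pi_n\theta_0}$ has mean at least $-c_2\varepsilon_n^2$. By A.5 and (a.2), for large $n$ its standard deviation is at most $C\varepsilon_nn^{-1/2}\le C\varepsilon_n^2$. Hence (2.2) gives $P_nf_{\hat\theta_n}\ge-O_p(\varepsilon_n^2)$. Let $n\to\infty$ and then $M\to\infty$ in (a.6). *Q.E.D.*

## APPENDIX B: PROOFS OF THE COROLLARY AND THE PROPOSITION

PROOF OF COROLLARY 1: Condition A.6 holds in all three cases.

(i) Summing covariances gives A.5 with $\nu=2$ and $C_4=1+2\sum\rho(j)$.

(ii) The joint law of $(Y_0,Y_j)$ and the product of its marginals differ by a signed measure. Its variation has mass at most $2\beta(j)$ and is dominated by the sum of the two laws. The Cauchy–Schwarz inequality therefore gives
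$$|\operatorname{cov}(g(Y_0),g(Y_j))|\le2\beta(j)^{1/2}\|g\|_4^2,$$
a form of the inequality of Davydov (1968). These bounds are summable because $\zeta>2$, so A.5 holds with $\nu=4$.

(iii) We verify (ii) with $a=1$ and $b=C_2=\kappa$. Since $s\ge1$, A.4 implies A.2 with $\nu=4$. Condition A.3 concerns only $\delta<1/\kappa$, and the constants $C'$ below may depend on $\kappa$.

Clip a bracket of $L_2$ width $w$ to $[-\delta^sU_n,\delta^sU_n]$. Its $L_\gamma$ width is then at most $C'\delta$. By Hölder's inequality, its $L_4$ width is at most $C'\delta(w/\delta)^\xi$, where $\xi=(\gamma-4)/(2\gamma-4)>0$. Thus
$$H_4(w,\mathcal F_n(\delta))\le k_n\log\big(2+(C'\delta/w)^{1/\xi}\big),$$
and the integral in A.3 is at most $C'\delta k_n^{1/2}$. So A.3 holds with a constant multiple of $(k_n/n)^{1/2}$ in place of $\delta_n$. *Q.E.D.*

PROOF OF PROPOSITION 1: Constants $C$ here do not depend on $j$ or $j_0$. A binomial variable $X$ with mean $u\le1$ satisfies $\Pr(X=k)\le u^k/k!$. Hence
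$$EX^c\le Cu\qquad(1\le c\le\gamma). \tag{b.1}$$

*Condition A.1.* The past $(Y_t)_{t\le0}$ and the future $(Y_t)_{t\ge k}$ share only the variables $\eta_{j,t}$ with $k-q_j<t\le0$. In the future, replace these by independent copies. The result has the law of the future and is independent of the past. It differs from the true future with probability at most $2\sum_{j:q_j>k}p_j$. Hence $\beta(k)\le4k^{-\zeta}$.

*Condition A.2.* The count $N_{j,S}$ is binomial with mean $p_j|S|/M_j\le p_j^4$. By (b.1), $\|f_{j,S}\|_4\le Cr_j^2$. So A.2 holds with $\nu=4$, and therefore with $\nu=2$.

*Condition A.4.* Let $N_j$ count all nonzero level-$j$ entries, and put $G_j=r_j^2(8N_j/p_j+9)$. Then $|f_{j,S}|\le G_j$, and (b.1) gives $\|G_j\|_c\le Cr_j^2p_j^{1/c-1}$ for $1\le c\le\gamma$. The envelope $U=\sum_jr_j^{-s}G_j$ satisfies
$$\|U\|_\gamma\le C\sum_jq_j^{\zeta(1-1/\gamma)-\alpha(2-s)},$$
which is finite by (2.3).

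*Condition A.3.* Let $n_j\le n<n_{j+1}$. If $\delta<r_j$, then $\mathcal F_n(\delta)=\{0\}$ has zero entropy. It therefore suffices to treat $\delta\ge r_jj^{-1/4}$. For such $\delta$ we bound the larger quantity
$$I_\nu=n_j^{-1/2}\delta^{-2}\int_0^{a\delta}H_\nu^{1/2}(w,\{f_\theta:\theta\in\Theta_n\})\,dw,$$
which also covers Remark 2(b).

Level $j$ has at most $(eM_j/m_j)^{m_j}$ parameters. With (2.4), this gives
$$h_j\le Cjm_j\le Cjn_jp_j/q_j.$$
The entropy is at most $h_j$ at every width. For $w\ge2\|G_j\|_2$, the single bracket $[-G_j,G_j]$ covers level $j$, so the $L_2$ entropy is at most $1+h_{j-1}$. Using (2.4) again,
$$I_2\le\frac{a\delta(1+h_{j-1})^{1/2}+2\|G_j\|_2h_j^{1/2}}{n_j^{1/2}\delta^2}\le aj^{-1/4}+Cjq_j^{-1/2}.$$
This is at most $C_2$ when $j_0$ is large, which proves (i).

If $s\gamma<4$, the cardinality bound alone gives
$$I_4\le\frac{ah_j^{1/2}}{n_j^{1/2}\delta}\le Cj^{3/4}q_j^{\alpha-(\zeta+1)/2}\to0.$$
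Condition A.5 holds with $\nu=4$ by the proof of Corollary 1(ii). This proves (iii).

*Failure of the rate.* Take $n=n_j$. The number of level-$j$ shocks at times $1,\dots,n-q_j+1$ is binomial with mean between $m_j-2$ and $m_j$. Since $m_j\to\infty$, Chebyshev's inequality shows that this number is at least $m_j/2$ with probability tending to one.

On that event, let $S$ be the set of values of $\lceil m_j/2\rceil$ of these shocks. Each shock is seen in $q_j$ observations, so
$$P_nN_{j,S}\ge\frac{q_jm_j}{2n_j}\ge\frac{p_j}2,\qquad\text{while}\qquad PN_{j,S}\le p_j^4\le\frac{p_j}4.$$
Thus $P_nf_{j,S}\ge r_j^2>0$, and $\theta_0$ is not a maximizer. Every other point of $\Theta_n$ lies at distance at least $r_j\ge\tau_n$ from $\theta_0$. This proves (ii). *Q.E.D.*
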